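\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{o_P(n^{-1/2})}
\newcommand{\avg}{\frac1n\sum_{t=1}^n}

\begin{document}

\title{\bf A second moment proof of the limit law for the normality test in nonparametric AR-ARCH models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neumeyer \& Selk (2012) test for Gaussian innovations in a nonparametric AR-ARCH model with a Cram\'er-von Mises statistic of kernel residuals. We give a short self-contained proof that this statistic is asymptotically distribution-free, with the limit law in its corrected form. The residual distribution function is expanded in $L^2$, where second moment bounds suffice. No covering numbers or exponential inequalities are needed, and the assumptions are weaker than the original ones.
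\end{abstract}

\section{Introduction}

In a nonparametric AR-ARCH model the conditional mean and the volatility are unknown functions of the previous observation. Inference on the innovations therefore rests on residuals, each of which depends on the whole sample through two curve estimators. The main result of Neumeyer \& Selk (2012), their Theorem 2.1, gives the null limit of a Cram\'er-von Mises statistic for normality built from such residuals. Our purpose is to derive this limit by elementary means.

The theorem needs a correction, because a factor $1/2$ is lost in its covariance calculation. The authors have since reported the error and given the right covariance, in a paper on functional linear models (Neumeyer \& Selk (2025), section 3.2). We prove the corrected theorem for the same statistic and estimators. It follows that the version printed in 2012 is false, see Remark \ref{rem-error}.

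The original proof imports its hard part, a uniform expansion of the residual distribution function, from Selk \& Neumeyer (2012). Related results are due to Akritas \& Van Keilegom (2001) for independent data, and to M\"uller, Schick \& Wefelmeyer (2009), Dette, Pardo-Fern\'andez \& Van Keilegom (2009) and Neumeyer, Omelka \& Hudecov\'a (2019) for time series. The usual argument in this literature has three parts. Uniform rates in the manner of Hansen (2008) place the estimators in a H\"older class of order greater than one. An empirical process is controlled over that class through its entropy. Finally the kernel estimators are linearized at the sample points.

A Cram\'er-von Mises statistic needs the expansion only in $L^2(\R)$. There a change of location and scale is a multiple of an isometry, so the supremum over small changes is controlled by an average over them, and the average has an explicit second moment. This gives a bound that holds simultaneously for all estimation errors with a small derivative in $L^2$ (Lemma \ref{lem-key}). It replaces the entropy argument. The same derivative reduces the linearization to an integration by parts. All we then need to know about the kernel sums is the pointwise bias and variance of the sums and their first derivatives.

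Two devices in Lemma \ref{lem-key} are classical. One is the comparison of a modulus of smoothness with its average (DeVore \& Lorentz (1993); compare Garsia, Rodemich \& Rumsey (1970)). The other is telescoping over dyadic subintervals, as in Kolmogorov's continuity criterion and the theory of the Young (1936) integral. We have not seen them combined for residual processes. The proof quotes only the covariance inequality for bounded mixing variables and the central limit theorem for iid elements of a Hilbert space.

The theorem is stated in section \ref{sec-model}, and the expansion behind it is proved in section \ref{sec-proof}. Sections \ref{sec-AR} and \ref{sec-ARCH} cover the AR and ARCH submodels. Appendix \ref{sec-ass} contains the assumptions.

\section{Main results}

\subsection{AR-ARCH model}\label{sec-model}

Let $X_0,\dots,X_n$ be observations from a strictly stationary process with
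\begin{equation}\label{mod}
X_t=m(X_{t-1})+\sigma(X_{t-1})\e_t,\qquad \sigma>0,
\end{equation}
where the $\e_t$ are iid and $\e_t$ is independent of $(X_s)_{s<t}$. The hypothesis $H_0$ states that $\e_t$ has the standard normal distribution function $\Phi$, with density $\varphi$. For a kernel $K$ and bandwidth $c_n$ put $K_t(x)=c_n^{-1}K((x-X_{t-1})/c_n)$ and
\[
\hat m(x)=\frac{\sum_{t=1}^n K_t(x)X_t}{\sum_{t=1}^n K_t(x)},\qquad
\hat\sigma^2(x)=\frac{\sum_{t=1}^n K_t(x)(X_t-\hat m(x))^2}{\sum_{t=1}^n K_t(x)}.
\]
The residuals are $\hat\e_t=(X_t-\hat m(X_{t-1}))/\hat\sigma(X_{t-1})$. They are weighted by $w_t=w_n(X_{t-1})$, where $w_n$ vanishes outside a compact interval $I_n$. With $\bar w=n^{-1}\sum_{t=1}^n w_t$ define
\[
\hat F_n(y)=\frac1{n\bar w}\sum_{t=1}^n w_tI\{\hat\e_t\le y\},\qquad
T_n=n\int_\R(\hat F_n(y)-\Phi(y))^2\varphi(y)\,dy.
\]
Terms with $w_t=0$ are read as zero. The proof will show that $\hat F_n$ is well defined with probability tending to one.

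Write $\|\cdot\|$ for the norm of $L^2(\R,dy)$. Put $h_0(e)=1$, $h_1(e)=e$, $h_2(e)=(e^2-1)/2$ and
\[
\xi_t(y)=I\{\e_t\le y\}-\Phi(y),\qquad
\psi_t(y)=\xi_t(y)+\varphi(y)h_1(\e_t)+y\varphi(y)h_2(\e_t).
\]

\begin{prop}\label{prop}
In model (\ref{mod}), $H_0$ and the assumptions of appendix \ref{sec-ass} imply
\[
\Big\|\hat F_n-\Phi-\avg\psi_t\Big\|=\op.
\]
\end{prop}

The proof is given in section \ref{sec-proof}. Let $\G$ be a centered Gaussian process on $(0,1)$ with
\begin{equation}\label{cov}
\Cov(\G(u),\G(v))=u\wedge v-uv-\varphi(\Phi^{-1}(u))\varphi(\Phi^{-1}(v))\Big(1+\tfrac12\Phi^{-1}(u)\Phi^{-1}(v)\Big).
\end{equation}

\begin{theo}\label{theo}
In model (\ref{mod}), $H_0$ and the assumptions of appendix \ref{sec-ass} imply that $T_n$ converges in distribution to $T=\int_0^1\G^2(u)\,du$.
\end{theo}

\noindent{\bf Proof.} Normalized sums of iid centered elements of a separable Hilbert space with finite second moment converge weakly to the centered Gaussian element with the same covariance (Ledoux \& Talagrand (1991), chapter 10). This applies to the $\psi_t$, as $E\|\xi_1\|^2=\int\Phi(1-\Phi)<\infty$. We have
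\[
E[\xi_1(y)h_1(\e_1)]=-\varphi(y),\qquad E[\xi_1(y)h_2(\e_1)]=-\tfrac12y\varphi(y),
\]
and $h_1(\e_1)$, $h_2(\e_1)$ are uncorrelated with variances $1$ and $1/2$. Therefore
\[
E[\psi_1(y)\psi_1(z)]=\Phi(y\wedge z)-\Phi(y)\Phi(z)-\varphi(y)\varphi(z)-\tfrac12yz\varphi(y)\varphi(z),
\]
which is the covariance of $\G\circ\Phi$. By Proposition \ref{prop}, $\sqrt n(\hat F_n-\Phi)$ converges weakly to $\G\circ\Phi$ in $L^2(\R)$. Apply the continuous map $g\mapsto\int g^2\varphi$ and substitute $u=\Phi(y)$. \hfill$\Box$

\begin{rem}\label{rem-error}\rm
The law of $T$ is the classical limit for an iid normal sample with both mean and variance estimated, see Stephens (1976). Table \ref{tab} lists critical values. Neumeyer \& Selk (2012) obtain (\ref{cov}) without the term $\frac12\Phi^{-1}(u)\Phi^{-1}(v)$, because the factor $1/2$ in $h_2$ is dropped. The two limits have different laws, since their means are
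\[
E[T]=\frac16-\frac7{12\pi\sqrt3}\approx0.0595\qquad\text{and}\qquad\frac16-\frac1{2\pi\sqrt3}\approx0.0748.
\]
Hence the printed statement fails whenever its assumptions hold. They hold, for example, for $m=0$, $\sigma=1$, $c_n=n^{-0.26}$ and $I_n=\{|x|\le 1+2\sqrt{\log\log n}\}$, with a smooth kernel and weight function. $\blacksquare$
\end{rem}

\begin{table}[h]\centering
\begin{tabular}{|l|c|c|c|c|c|}\hline
level & 0.15 & 0.1 & 0.05 & 0.025 & 0.01\\ \hline
critical value & 0.089 & 0.102 & 0.125 & 0.147 & 0.177\\ \hline
\end{tabular}
\caption{\sl Upper quantiles of $T$, as simulated by Neumeyer \& Selk (2025).}\label{tab}
\end{table}

\subsection{Proof of the expansion}\label{sec-proof}

The estimation error is the function $\hat\theta:I_n\to\R^2$ with components
\[
\hat\theta_1=\frac{\hat m-m}{\sigma},\qquad\hat\theta_2=\frac{\hat\sigma}{\sigma}-1.
\]
For $\lambda\in\R^2$ with Euclidean norm $|\lambda|\le1/2$ define the linear operator
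\[
U_\lambda g(y)=g(y+\lambda_1+\lambda_2y).
\]
Then $I\{\hat\e_t\le\cdot\}=U_{\hat\theta(X_{t-1})}(\xi_t+\Phi)$ whenever $w_t>0$ and $|\hat\theta(X_{t-1})|\le1/2$. Write $|I_n|$ for the length of $I_n$ and $\|\cdot\|_n$ for the norm of $L^2(I_n,dx)$. We measure the size of $\theta\in C^1(I_n,\R^2)$ by
\[
V(\theta)=\sup_{I_n}|\theta|+|I_n|^{1/2}\|\theta'\|_n .
\]
The first lemma deals with the dependence between the estimators and the innovations. Its bound holds for all $\theta$ at once, so $\theta$ may depend on the data in any way.

\begin{lemma}\label{lem-key}
There are random variables $W_n$, $n\ge2$, with $E[W_n]=O((\log n)^{3/2})$ such that, for every realization of the sample and every $\theta$ with $V(\theta)\le1/20$,
\begin{equation}\label{key}
\Big\|\frac1{\sqrt n}\sum_{t=1}^nw_t\big(U_{\theta(X_{t-1})}\xi_t-\xi_t\big)\Big\|\le\Big(V(\theta)+\frac2n\Big)^{1/2}W_n .
\end{equation}
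\end{lemma}

\noindent{\bf Proof.} Let $\delta=n^{-3}$, and for $g\in L^2(\R)$ put
\[
N(g)^2=\int_{\{v\in\R^2:\,|v|\le1/2\}}\frac{\|U_vg-g\|^2}{(|v|+\delta)^3}\,dv .
\]

\emph{Step 1: a deterministic bound.} We show that for $|\lambda|,|\nu|\le1/20$,
\begin{equation}\label{modulus}
\|U_\lambda g-U_\nu g\|\le12\,(|\lambda-\nu|+\delta)^{1/2}N(g).
\end{equation}
Let $r=|\lambda-\nu|+\delta$, so that $r<1/4$. For $u\in\R^2$ with $|u|\le r$, the substitution $z=y+\lambda_1+\lambda_2y$ gives
\[
\|U_{\lambda+u}g-U_\lambda g\|^2=\frac{\|U_vg-g\|^2}{1+\lambda_2},\qquad v=u-\frac{u_2}{1+\lambda_2}\,\lambda .
\]
The linear map $u\mapsto v$ has determinant $1/(1+\lambda_2)$ and satisfies $|v|\le2|u|$. Hence
\[
\int_{|\zeta-\lambda|\le r}\|U_\zeta g-U_\lambda g\|^2\,d\zeta\le\int_{|v|\le2r}\|U_vg-g\|^2\,dv\le27r^3N(g)^2,
\]
and the same holds with $\nu$ in place of $\lambda$. Now average
\[
\|U_\lambda g-U_\nu g\|^2\le2\|U_\zeta g-U_\lambda g\|^2+2\|U_\zeta g-U_\nu g\|^2
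\]
over $\zeta$ in the disc of radius $r/2$ about $(\lambda+\nu)/2$. This disc lies within distance $r$ of both points. The result is the bound $(432/\pi)\,rN(g)^2$, which implies (\ref{modulus}).

\emph{Step 2: second moments.} Bounding a variance by a second moment, we get for $|v|\le1/2$
\[
E\|U_v\xi_1-\xi_1\|^2\le E\int\big|I\{\e_1\le y+v_1+v_2y\}-I\{\e_1\le y\}\big|\,dy
=\frac{E|v_1+v_2\e_1|}{1+v_2}\le2|v|.
\]
In polar coordinates this yields
\[
M_n:=E[N(\xi_1)^2]\le4\pi\int_0^{1/2}\frac{s^2\,ds}{(s+\delta)^3}=O(\log n).
\]
For an interval $J$ let $Z_J=n^{-1/2}\sum_{t=1}^nw_tI\{X_{t-1}\in J\}\xi_t$. For fixed $v$ and $y$ the summands of $(U_vZ_J-Z_J)(y)$ are martingale differences. By their orthogonality and Fubini's theorem,
\begin{equation}\label{NZ}
E[N(Z_J)^2]\le P(X_0\in J)\,M_n .
\end{equation}

\emph{Step 3: telescoping.} Choose $k$ with $n^2\le2^k<2n^2$. Let $\mathcal D_0,\dots,\mathcal D_k$ be nested partitions of $I_n$, where $\mathcal D_j$ consists of $2^j$ intervals of equal length. For $J\in\mathcal D_j$ let $\lambda_J$ be the value of $\theta$ at the left endpoint of $J$. Let $\nu_J$ be the corresponding value for the interval of $\mathcal D_{j-1}$ containing $J$, with $\nu_{I_n}=0$. If $X_{t-1}\in I_n$, let $J(t)\in\mathcal D_k$ be the interval containing it. The sum in (\ref{key}) equals
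\[
\sum_{j=0}^k\sum_{J\in\mathcal D_j}(U_{\lambda_J}-U_{\nu_J})Z_J
+\frac1{\sqrt n}\sum_{t:\,X_{t-1}\in I_n}w_t\big(U_{\theta(X_{t-1})}-U_{\lambda_{J(t)}}\big)\xi_t .
\]
We regard this as $k+2$ sums, one for each $j$ and one over $t$. Each has at most $2n^2$ terms, and in each the parameter increments add up to at most $V(\theta)$. For $j=0$ this is clear. For $j\ge1$ the nonzero increments are taken over disjoint intervals, so their lengths add up to at most $\int_{I_n}|\theta'|\le V(\theta)$. In the last sum each of the at most $n$ increments is bounded by $(2^{-k}|I_n|)^{1/2}\|\theta'\|_n\le V(\theta)/n$.

Apply (\ref{modulus}) to every term and the Cauchy-Schwarz inequality to each of the $k+2$ sums. Since $2n^2\delta=2/n$, we obtain (\ref{key}) with
\[
W_n=12\sum_{j=0}^k\Big(\sum_{J\in\mathcal D_j}N(Z_J)^2\Big)^{1/2}+12\Big(\avg N(\xi_t)^2\Big)^{1/2}.
\]
By (\ref{NZ}) and Jensen's inequality, $E[W_n]\le12(k+2)M_n^{1/2}=O((\log n)^{3/2})$. \hfill$\Box$

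\medskip

Mixing enters only through the next lemma.

\begin{lemma}\label{lem-var}
There is a constant $A$ such that, for every interval $J$ and every measurable $G$ with $|G(z,e)|\le(1+e^2)I\{z\in J\}$,
\[
\Var\Big(\avg G(X_{t-1},\e_t)\Big)\le\frac An\,P(X_0\in J)^{1/2}.
\]
\end{lemma}

\noindent{\bf Proof.} Let $q=P(X_0\in J)$ and $\bar G(z)=E[G(z,\e_1)]$, so that $|\bar G(z)|\le2I\{z\in J\}$. The variables $G(X_{t-1},\e_t)-\bar G(X_{t-1})$ are martingale differences with variance at most $6q$. So their average has variance at most $6q/n$.

Ibragimov's (1962) inequality states that $|\Cov(Y,Y')|\le4\alpha(k)\|Y\|_\infty\|Y'\|_\infty$ for bounded functions $Y$ of $X_0$ and $Y'$ of $X_k$. Together with the Cauchy-Schwarz inequality it gives
\[
|\Cov(\bar G(X_0),\bar G(X_k))|\le\min(4q,16\alpha(k)).
\]
Since $\alpha(k)=O(k^{-2})$ and $\sum_{k\ge1}\min(q,k^{-2})\le2\sqrt q$, the average of the $\bar G(X_{t-1})$ has variance $O(\sqrt q/n)$. \hfill$\Box$

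\medskip

From now on we suppress logarithms. We write $A_n\lesssim B_n$ if $|A_n|\le(\log n)^\eta B_n$ for some $\eta$ and all large $n$, uniformly in the other variables. We write $A_n\lesssim_PB_n$ if $A_n=O_P((\log n)^\eta B_n)$ for some $\eta$. Put $\rho_n=(nc_n^{7/2})^{-1/2}$. By (C), $c_n\le\rho_n\le1$ for large $n$, and
\[
A_n\lesssim_P\rho_n\ \Rightarrow\ A_n=o_P(1),\qquad A_n\lesssim_Pc_n^2\ \Rightarrow\ A_n=\op .
\]

\begin{lemma}\label{lem-est}
With probability tending to one, $\hat\sigma$ is well defined and positive on $I_n$ and $\hat\theta$ is continuously differentiable. Moreover $V(\hat\theta)\lesssim_P\rho_n$ and
\begin{align}
\avg w_t|\hat\theta(X_{t-1})|^2&=\op,\label{quad}\\
\avg w_t\hat\theta_j(X_{t-1})&=\avg w_th_j(\e_t)+\op,\qquad j=1,2.\label{lin}
\end{align}
\end{lemma}

\noindent{\bf Proof.} Let $p$ be the density of $X_0$. Call a random $C^1$ function $g$ on $I_n$ \emph{small} if $\|g\|_n\lesssim_Pc_n$ and $\|g'\|_n\lesssim_P\rho_n$. By (W) and the boundedness of $p$, $|I_n|$ stays away from zero. So a small function satisfies
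\[
\sup_{I_n}|g|\le|I_n|^{-1/2}\|g\|_n+|I_n|^{1/2}\|g'\|_n\lesssim_P\rho_n .
\]

\emph{Step 1: $\hat\theta$ is small.} For $j=0,1,2$ and $x\in I_n$ put
\[
H_j(x,z,e)=h_j\Big(\frac{m(z)+\sigma(z)e-m(x)}{\sigma(x)}\Big),\qquad
S_j(x)=\avg K_t(x)H_j(x,X_{t-1},\e_t).
\]
Only values $X_{t-1}$ in the enlarged interval $I_n^+$ of (M) contribute. For $(x,z)\in I_n\times I_n^+$, the function $H_j$ and its derivatives in $(x,z)$ up to order two are $\lesssim1+e^2$. Also $H_j(x,x,e)=h_j(e)$.

Let $D_0=S_0-p$, $D_1=S_1$, $D_2=S_2$ and $\mu_j(x,z)=p(z)E[H_j(x,z,\e_1)]$. Since $\mu_0(x,x)=p(x)$ and $\mu_1(x,x)=\mu_2(x,x)=0$,
\[
E[D_j(x)]=\int K(u)\big(\mu_j(x,x-c_nu)-\mu_j(x,x)\big)\,du .
\]
The first and second derivatives of $\mu_j$ are $\lesssim1$. So this identity and its derivative in $x$ give $E[D_j(x)]\lesssim c_n$ and $E[D_j'(x)]\lesssim c_n$.

The summands of $S_j(x)$ are $\lesssim c_n^{-1}(1+\e_t^2)I\{|X_{t-1}-x|\le Cc_n\}$. Those of $S_j'(x)$ obey the same bound with $c_n^{-2}$ in place of $c_n^{-1}$. As $p$ is bounded, Lemma \ref{lem-var} yields
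\[
\Var(D_j(x))\lesssim\frac1{nc_n^{3/2}}=c_n^2\rho_n^2,\qquad\Var(D_j'(x))\lesssim\frac1{nc_n^{7/2}}=\rho_n^2 .
\]
Integration over $I_n$ and Markov's inequality show that $D_0,D_1,D_2$ are small.

In particular, with probability tending to one $S_0\ge p/2$ on $I_n$, and then $1/S_0\lesssim1$. We work on this event. For $j=1,2$ the ratios $R_j=S_j/S_0$ are small, because $R_j'=(S_j'-R_j(p'+D_0'))/S_0$. The definitions of $\hat m$ and $\hat\sigma$ say precisely that
\begin{equation}\label{alg}
\hat\theta_1=R_1,\qquad(1+\hat\theta_2)^2=1+2R_2-R_1^2 .
\end{equation}
The right side of the second equation tends to one uniformly, in probability. Since $\hat\theta_2=(1+2R_2-R_1^2)^{1/2}-1$, the chain rule shows that $\hat\theta_2$ is small. Thus $V(\hat\theta)\lesssim_P\rho_n$, and $|\hat\theta|^2$ is small as well.

\emph{Step 2: averages are close to integrals.} Let
\[
\Delta(x)=\avg I\{X_{t-1}\le x\}-P(X_0\le x).
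\]
Lemma \ref{lem-var} gives $\|\Delta\|_n\lesssim_Pn^{-1/2}$. The weight $w_n$ vanishes at the endpoints of $I_n$. So for every small $g$, integration by parts and the Cauchy-Schwarz inequality give
\begin{equation}\label{ibp}
\avg w_tg(X_{t-1})-\int_{I_n}w_ngp=-\int_{I_n}(w_ng)'\Delta\lesssim_P\frac{\rho_n}{\sqrt n}.
\end{equation}
Taking $g=|\hat\theta|^2$ proves (\ref{quad}), since $\int w_n|\hat\theta|^2p\lesssim_Pc_n^2$.

\emph{Step 3: the integrals.} Let $j\in\{1,2\}$. We have $R_jp=S_j-R_jD_0$ and $\int_{I_n}|R_jD_0|\lesssim_Pc_n^2$. So (\ref{ibp}) gives
\[
\avg w_tR_j(X_{t-1})=\int_{I_n}w_nS_j+\op=\avg\int K(u)Q_t(X_{t-1}+c_nu)\,du+\op,
\]
where $Q_t(x)=w_n(x)H_j(x,X_{t-1},\e_t)$ on $I_n$ and $Q_t=0$ elsewhere. If $X_{t-1}\in I_n^+$, then $Q_t\in C^2(\R)$ and $Q_t''\lesssim1+\e_t^2$. By Taylor's formula and $\int uK(u)\,du=0$, the $t$-th integral then differs from $Q_t(X_{t-1})=w_th_j(\e_t)$ by $\lesssim c_n^2(1+\e_t^2)$. If $X_{t-1}\notin I_n^+$, both are zero.

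This proves (\ref{lin}) with $R_j$ in place of $\hat\theta_j$. By (\ref{alg}), $\hat\theta_1=R_1$ and $\hat\theta_2=R_2-|\hat\theta|^2/2$. So (\ref{lin}) follows from (\ref{quad}). \hfill$\Box$

\medskip

\noindent{\bf Proof of Proposition \ref{prop}.} By (W), $E|1-\bar w|\to0$. With probability tending to one we thus have $\bar w>0$ and $V(\hat\theta)\le1/20$, and then
\[
\bar w(\hat F_n-\Phi)=\avg w_t\xi_t+\avg w_t\big(U_{\hat\theta(X_{t-1})}\xi_t-\xi_t\big)+\avg w_t\big(U_{\hat\theta(X_{t-1})}\Phi-\Phi\big).
\]
By Lemmata \ref{lem-key} and \ref{lem-est}, the second term has norm $\op$. For the third term, Taylor's formula gives for $|\lambda|\le1/2$
\[
|U_\lambda\Phi(y)-\Phi(y)-(\lambda_1+\lambda_2y)\varphi(y)|\le|\lambda|^2(1+y^2)\sup_{|v|\le1/2}|\varphi'(y+v_1+v_2y)| .
\]
The right side is $|\lambda|^2$ times a fixed square integrable function. Hence (\ref{quad}) and (\ref{lin}) imply
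\[
\Big\|\bar w(\hat F_n-\Phi)-\avg w_t\psi_t\Big\|=\op .
\]
It remains to remove the weights. By orthogonality of martingale differences,
\[
E\Big\|\frac1{\sqrt n}\sum_{t=1}^n(1-w_t)\psi_t\Big\|^2=E[(1-w_1)^2]\,E\|\psi_1\|^2\to0 .
\]
Since $\bar w\to1$ in probability and $\|n^{-1}\sum_t\psi_t\|=O_P(n^{-1/2})$, the proposition follows. \hfill$\Box$

\begin{rem}\rm
The argument also shows that the test is consistent. Let the innovations have distribution function $F\neq\Phi$, mean zero, variance one, a finite fourth moment and a $C^1$ density $f$ with $(1+y^2)f'(y)$ bounded. With $F$ in the definition of $\xi_t$, the three lemmata hold up to constants. The Taylor remainder for $F$ is $O(|\lambda|^2)$ uniformly in $y$. So the expansion holds in $L^2(\varphi(y)\,dy)$ with $F,f$ in place of $\Phi,\varphi$, and $T_n/n\to\int(F-\Phi)^2\varphi>0$ in probability.

We do not recover the expansion in supremum norm of Selk \& Neumeyer (2012). It would be needed for a Kolmogorov-Smirnov statistic, but it is not needed for $T_n$. $\blacksquare$
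\end{rem}

\subsection{AR model}\label{sec-AR}

Suppose that $\sigma$ is an unknown constant, and build the residuals with
\[
\hat\sigma^2=\frac1{n\bar w}\sum_{t=1}^nw_t(X_t-\hat m(X_{t-1}))^2 .
\]

\begin{cor}
With these residuals, Proposition \ref{prop} and Theorem \ref{theo} remain true.
\end{cor}

\noindent{\bf Proof.} It suffices to check Lemma \ref{lem-est}. The component $\hat\theta_1=R_1$ is unchanged. The component $\hat\theta_2$ is now constant in $x$, and
\[
\bar w\big((1+\hat\theta_2)^2-1\big)=\avg w_t\big(2h_2(\e_t)-2\e_tR_1(X_{t-1})+R_1^2(X_{t-1})\big).
\]
The last summand contributes $\op$ by (\ref{ibp}). So does the middle one, by the same integration by parts with $\Delta(x)$ replaced by $n^{-1}\sum_t\e_tI\{X_{t-1}\le x\}$, which has second moment at most $1/n$. Hence $\hat\theta_2=O_P(n^{-1/2})$, and all assertions of Lemma \ref{lem-est} follow. \hfill$\Box$

\subsection{ARCH model}\label{sec-ARCH}

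Suppose that $m=0$ is known, and replace $\hat m$ by zero in $\hat\sigma$ and in the residuals.

\begin{cor}
With these residuals, $H_0$ and the assumptions of appendix \ref{sec-ass} imply that $T_n$ converges in distribution to $\int_0^1\G_0^2(u)\,du$. Here $\G_0$ is centered Gaussian with
\[
\Cov(\G_0(u),\G_0(v))=u\wedge v-uv-\tfrac12\Phi^{-1}(u)\Phi^{-1}(v)\varphi(\Phi^{-1}(u))\varphi(\Phi^{-1}(v)).
\]
\end{cor}

\noindent{\bf Proof.} Now (\ref{alg}) reads $\hat\theta_1=0$ and $(1+\hat\theta_2)^2=1+2R_2$. The proofs above apply with the term $\varphi(y)h_1(\e_t)$ deleted from $\psi_t$. This removes $-\varphi(y)\varphi(z)$ from the covariance. \hfill$\Box$

\medskip

The Brownian bridge in Theorem 2.6 of Neumeyer \& Selk (2012) results from the same lost factor and has to be replaced by $\G_0$.

\appendix
\section{Technical assumptions}\label{sec-ass}

The labels follow Neumeyer \& Selk (2012). Below, $r$ is some finite constant.

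\begin{description}
\item[(K)] $K$ is a continuously differentiable probability density on $\R$ that vanishes outside $[-C,C]$, and $\int uK(u)\,du=0$.
\item[(C)] For every $\eta>0$ we have $nc_n^4(\log n)^\eta\to0$ and $(\log n)^\eta/(nc_n^{7/2})\to0$.
\item[(I)] $I_n=[a_n,b_n]$ has length $O((\log n)^r)$.
\item[(W)] $w_n:\R\to[0,1]$ is twice continuously differentiable and vanishes outside $I_n$. Its first two derivatives are bounded uniformly in $n$, and $E[w_n(X_0)]\to1$.
\item[(X)] $(X_t)$ is $\alpha$-mixing with $\alpha(k)=O(k^{-2})$. The density $p$ of $X_0$ is twice continuously differentiable, $p$, $p'$ and $p''$ are bounded, and $\sup_{I_n}1/p=O((\log n)^r)$.
\item[(M)] On $I_n^+=[a_n-Cc_n,b_n+Cc_n]$ the functions $m$ and $\sigma$ are twice continuously differentiable. They and their first two derivatives are uniformly $O((\log n)^r)$ there, and $\sup_{I_n}1/\sigma=O((\log n)^r)$.
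\end{description}

\begin{rem}\rm
The assumptions of Neumeyer \& Selk (2012) imply these, so Theorem \ref{theo} covers every case of the original theorem. They require three derivatives of $K$ and $w_n$, four derivatives of $p$, $m$ and $\sigma$, a mixing exponent above $7$, and the exponent $2+\sqrt3>7/2$ in (C). Their conditions (I) and (W) give $1-E[w_n(X_0)]=o(1/\log n)$. Their condition (F) is $H_0$. Their moment condition (E) and their condition (Z), which involves joint densities, are not used here. $\blacksquare$
\end{rem}

\section*{References}
\begin{description}
\item Akritas, M. \& Van Keilegom, I. (2001). \textit{Nonparametric estimation of the residual distribution.} Scand. J. Statist. 28, 549--567.
\item Dette, H., Pardo-Fern\'andez, J. C. \& Van Keilegom, I. (2009). \textit{Goodness-of-fit tests for multiplicative models with dependent data.} Scand. J. Statist. 36, 782--799.
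\item DeVore, R. A. \& Lorentz, G. G. (1993). \textit{Constructive Approximation.} Springer, Berlin.
\item Garsia, A. M., Rodemich, E. \& Rumsey, H. (1970). \textit{A real variable lemma and the continuity of paths of some Gaussian processes.} Indiana Univ. Math. J. 20, 565--578.
\item Hansen, B. E. (2008). \textit{Uniform convergence rates for kernel estimation with dependent data.} Econometric Theory 24, 726--748.
\item Ibragimov, I. A. (1962). \textit{Some limit theorems for stationary processes.} Theory Probab. Appl. 7, 349--382.
\item Ledoux, M. \& Talagrand, M. (1991). \textit{Probability in Banach Spaces.} Springer, Berlin.
\item M\"uller, U. U., Schick, A. \& Wefelmeyer, W. (2009). \textit{Estimating the innovation distribution in nonparametric autoregression.} Probab. Theory Relat. Fields 144, 53--77.
\item Neumeyer, N., Omelka, M. \& Hudecov\'a, \v{S}. (2019). \textit{A copula approach for dependence modeling in multivariate nonparametric time series.} J. Multivariate Anal. 171, 139--162.
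\item Neumeyer, N. \& Selk, L. (2012). \textit{A note on nonparametric testing for Gaussian innovations in AR-ARCH models.} arXiv:1211.1204.
\item Neumeyer, N. \& Selk, L. (2025). \textit{Goodness-of-fit testing for the error distribution in functional linear models.} arXiv:2511.23137.
\item Selk, L. \& Neumeyer, N. (2012). \textit{Testing for a change of the innovation distribution in nonparametric autoregression -- the sequential empirical process approach.} arXiv:1211.1212.
\item Stephens, M. A. (1976). \textit{Asymptotic results for goodness-of-fit statistics with unknown parameters.} Ann. Statist. 4, 357--369.
\item Young, L. C. (1936). \textit{An inequality of the H\"older type, connected with Stieltjes integration.} Acta Math. 67, 251--282.
\end{description}

\end{document}
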